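\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\qed}{\hfill$\diamond$\medskip}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\begin{document}

\title{Minimum Cost Homomorphisms to Digraphs:\\ Tight Bounds in Terms of Clique-Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix a digraph $H$. The problem MinHOM($H$) asks for a cheapest homomorphism of an input digraph $G$ to $H$, where sending $u\in V(G)$ to $i\in V(H)$ costs $c_i(u)$. Gupta, Gutin, Karimi, Kim and Rafiey separated the polynomial cases from the NP-hard ones for locally semicomplete and quasi-transitive $H$, and such a dichotomy is now known for all digraphs. We refine it by assigning a computable integer $\beta(H)$ to every digraph $H$. If $\beta(H)=1$, the problem is polynomial-time solvable. If $\beta(H)\ge2$, it is NP-hard, and when $G$ is given with a clique-width expression on $k$ labels it can be solved in time $\beta(H)^k$ times a polynomial. Under the Strong Exponential Time Hypothesis no smaller base is possible, even for linear expressions and costs in $\{0,1\}$. We also give explicit formulas for $\beta(H)$ for all locally semicomplete and all quasi-transitive digraphs.
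\end{abstract}

\section{Introduction}\label{introsec}

Minimum cost homomorphisms first appeared in \cite{GRYT} as a model for level of repair analysis. They provide a common setting for list homomorphisms, optimum cost chromatic partitions, and deletion problems such as vertex cover and odd cycle transversal.

A {\em homomorphism} of a digraph $G$ to a digraph $H$ is a map $f:V(G)\to V(H)$ that takes arcs to arcs. In MinHOM($H$) the target $H$ is fixed, and the input consists of $G$ and rational costs $c_i(u)$ for $u\in V(G)$, $i\in V(H)$. One has to find a homomorphism minimizing $\sum_u c_{f(u)}(u)$, or report that no homomorphism exists. Terms not explained here are defined in the next section.

The first question about such a family of problems is which of its members are tractable. This was answered for undirected graphs in \cite{GHRY} and for semicomplete digraphs in \cite{GRY}. Gupta, Gutin, Karimi, Kim and Rafiey \cite{GGKKR} answered it for locally semicomplete and for quasi-transitive digraphs. Dichotomies for all digraphs, for all relational structures and for all conservative valued languages are due to Hell and Rafiey \cite{HR}, Takhanov \cite{T}, and Kolmogorov and \v{Z}ivn\'y \cite{KZ}, respectively. For recent work on approximation, see \cite{DHL,HMNR,KoZ}.

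A dichotomy does not distinguish one NP-hard target from another. One way of doing so is to find, for each target, the least $\beta$ such that inputs of width $k$ can be solved in time $O^*(\beta^k)$. Here $O^*$ hides a polynomial in the input length, and lower bounds assume the Strong Exponential Time Hypothesis (SETH). For treewidth, this has been done for colouring \cite{LMS}, for list homomorphisms to undirected graphs \cite{OPR} and their deletion versions \cite{EFMR}, and for conservative finite-valued languages \cite{GMOPRZ}.

Clique-width, unlike treewidth, can be small on dense inputs. For this parameter Lampis \cite{L} showed that the best base for $r$-colouring, $r\ge3$, is $2^r-2$. Hegerfeld and Kratsch \cite{HK} obtained the base $2^r$ for vertex deletion to an $r$-colourable graph. Closest to this paper is the work of Ganian, Hamm, Korchemna, Okrasa and Simonov \cite{GHKOS} on homomorphisms without costs to an undirected graph $H$. Their base counts common neighbourhoods in $H$, and they proved matching lower bounds for projective cores and for graphs with suitable factorizations.

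We determine the best base for MinHOM($H$) with no restriction on the digraph $H$. The integer $\beta(H)$ below is given by Definition \ref{beta} and is computable from $H$.

\begin{theorem}\label{main}
Let $H$ be a fixed digraph, possibly with loops. If $\beta(H)=1$, then MinHOM($H$) is polynomial-time solvable. Otherwise it is NP-hard and the following hold.
\begin{description}
\item{(a)} If $G$ is given with a $k$-expression, or just a multi-$k$-expression, then MinHOM($H$) can be solved in time $O^*(\beta(H)^k)$.
\item{(b)} Assuming SETH, there is no $\varepsilon>0$ for which it can be solved in time $O^*((\beta(H)-\varepsilon)^k)$, even if $G$ is given with a linear $k$-expression and all costs are $0$ or $1$.
\end{description}
\end{theorem}

The split into polynomial and NP-hard cases is known \cite{HR,T}; the contribution lies in (a) and (b). We then evaluate $\beta$ on the two classes of \cite{GGKKR}, and so sharpen both main theorems of that paper.

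For $Y\subseteq V(H)$, let $Y^+$ and $Y^-$ be the sets of {\em common} out-neighbours and {\em common} in-neighbours of $Y$, with $\emptyset^+=\emptyset^-=V(H)$. As $Y$ and $Z$ range over the nonempty subsets of $V(H)$, let $b_1(H)$ be the number of distinct nonempty sets $Y^+$, and $b_2(H)$ the number of distinct nonempty sets $Y^+\cap Z^-$.

Call a vertex $v$ {\em loose} if there are arcs $uv$, $vw$ and $uw$. Let $H$ be a connected locally semicomplete digraph with a directed cycle. If $H$ has no source or has no sink, put $\sigma=1$. Otherwise take a Hamiltonian path $v_1\ldots v_n$. Let $\lambda$ be the number of non-loose vertices before the first loose $v_i$ with $i\ge3$, and $\rho$ the number of non-loose vertices after the last loose $v_i$ with $i\le n-2$. Put $\sigma=1$ if $v_2$ and $v_{n-1}$ are both loose, and $\sigma=\min\{\lambda,\rho\}$ if not.

\begin{theorem}\label{lsd}
Let $H$ be a connected loopless locally semicomplete digraph. If $H$ is acyclic or a directed cycle, then $\beta(H)=1$. Otherwise $\beta(H)\ge2$ and
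$$\beta(H)=\max\{\,b_1(H)-\sigma+1,\ b_2(H)-\max\{\sigma-2,0\}\,\}.$$
\end{theorem}

Let $O_1,\ldots,O_4$ be the digraphs on $\{1,\ldots,6\}$ whose arcs are $13$, $14$, $15$, $16$, $24$, $25$, $26$, $36$, $45$, $46$ together with a subset of $\{12,56\}$.

\begin{theorem}\label{qt}
Let $H$ be a connected loopless quasi-transitive digraph. Then $\beta(H)=1$ if $H$ is $\overrightarrow{C_2}$ or an extension of $\overrightarrow{C_3}$, or if $H$ is acyclic, has no induced $O_i$, and $B(H)$ is a proper interval bigraph. Otherwise $\beta(H)=\max\{b_1(H),b_2(H)\}\ge2$.
\end{theorem}

For example, the base is $5$ for the strong tournament on four vertices, and $2^r-2$ for the complete digraph on $r\ge3$ vertices. By its definition, $\beta$ of a disconnected digraph is the maximum over the components, so these formulas cover both classes.

Section \ref{termsec} defines $\beta(H)$ and sets up the gadgets that we use. Section \ref{algsec} contains the algorithms and Section \ref{hardsec} the lower bounds. Theorems \ref{lsd} and \ref{qt} are proved in Section \ref{classsec}.

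\section{Further Terminology and Notation}\label{termsec}

Throughout, $n=|V(H)|$, and $X\to Y$ means that $xy$ is an arc for all $x\in X$, $y\in Y$. A digraph is {\em semicomplete} if every two vertices are adjacent, and {\em locally semicomplete} if all its in- and out-neighbourhoods are semicomplete. It is {\em quasi-transitive} if the ends of every directed path on three vertices are adjacent. An {\em extension} of a digraph arises by substituting nonempty independent sets for its vertices. The bipartite graph $B(H)$ has a white copy $v'$ and a black copy $v''$ of each vertex $v$, and an edge $u'v''$ for each arc $uv$. A {\em Min-Max ordering} is a linear order of the vertices under which the arc set is closed under coordinatewise minimum and maximum. A bipartite graph is a {\em proper interval bigraph} if and only if its two sides have linear orders with this property \cite{GHRY}.

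An {\em instance} consists of a digraph $G$, costs, and lists $L(u)\subseteq V(H)$. A {\em solution} is a homomorphism $f$ with $f(u)\in L(u)$ for all $u$. Lists can be simulated by large costs. A loop of $G$ only restricts a list, so we take $G$ to be loopless.

A {\em multi-$k$-expression} (the directed form of the notion in \cite{F}) builds a digraph whose vertices carry sets of labels from $\{1,\ldots,k\}$. It uses four operations:
\begin{itemize}
\item create a single vertex with a set of labels;
\item take a disjoint union;
\item {\em join} $i$ to $j$, that is, add all arcs from the vertices with label $i$ to those with label $j$, provided that no vertex has both labels;
\item {\em relabel}, that is, replace a label $i$ everywhere by a possibly empty set $J$ of labels.
\end{itemize}
It is a {\em $k$-expression} if each vertex always has exactly one label. The least $k$ for which $G$ has a $k$-expression is its (directed) {\em clique-width} \cite{CO}. An expression is {\em linear} if one operand of each union is a single vertex.

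The next notions come from \cite{HR}; similar relations on pairs appear in \cite{KZ,T}. Arcs $ac,bd$ of $H$ form a {\em step} from $(a,b)$ to $(c,d)$ if at least one of $ad,bc$ is not an arc. This forces $a\ne b$ and $c\ne d$. Any two vertices with different nonempty out-neighbourhoods start a step. Walks may traverse arcs in either direction, and two walks are {\em congruent} if they have the same sequence of directions. Congruent walks {\em avoid each other} if their $i$th arcs form a step for every $i$.

A {\em pair} will mean an ordered pair of distinct vertices. We write $(a,b)\sim(c,d)$, and call these pairs {\em equivalent}, if there are walks of positive length from $a$ to $c$ and from $b$ to $d$ that avoid each other. This relation is symmetric and transitive, and it survives reversing both pairs. The pair $(a,b)$ is {\em invertible} if $(a,b)\sim(b,a)$.

\begin{definition}\label{free}
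A set $S\subseteq V(H)$ with $|S|\ge2$ is {\em free} if for all distinct $a,b\in S$ there are walks from $a$ to $b$ and from $b$ to $a$ that avoid each other, such that every vertex of $S$ has a walk to $b$ congruent to them.
\end{definition}

By Lemma \ref{soft} below, all pairs from a free set are equivalent. Two free sets are {\em alike} if the pairs from one are equivalent to the pairs from the other. A {\em transversal} of a family of sets is a subset of their union that meets each of them. In particular, the empty family has the single transversal $\emptyset$.

\begin{definition}\label{beta}
A {\em frame} is a triple $(\cA,\cS,\cB)$ of families of free sets, all alike, with $\cS\neq\emptyset$. A {\em state} of the frame is a transversal of $\cS$ of the form
$$\Big(\bigcup\cS\Big)\cap Y^+\cap Z^-,$$
where $Y$ is a transversal of $\cA$ and $Z$ is a transversal of $\cB$. We let $\beta(H)$ be the largest number of states of a frame, and $\beta(H)=1$ if $H$ has no free set.
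\end{definition}

For given $a,b$, Definition \ref{free} is a reachability condition on $(|S|+2)$-tuples of vertices. Hence $\beta(H)$ is computable.

If $\cB\ne\emptyset$, then $X\mapsto X'=(\bigcup\cB)\cap X^+$ maps the states of $(\emptyset,\cS,\cB)$ to states of $(\cS,\cB,\emptyset)$. It is injective, since $X=(\bigcup\cS)\cap (X')^-$. A frame $(\emptyset,\cS,\emptyset)$ has one state. So only frames with $\cA\neq\emptyset$ matter, and if $H$ has a free set, then
\begin{equation}\label{upper}
\beta(H)\le\max\{b_1(H),b_2(H)\}.
\end{equation}

A {\em gadget} is an instance with some distinguished vertices, its {\em terminals}. It {\em realizes} the function that gives, for each assignment of list values to the terminals, the least cost of a solution extending it, or $\infty$ if there is none. A {\em table} on $S\times T$ is a function realized with two terminals having lists $S$ and $T$. It is {\em finite} if all its entries are. Tables are closed under restriction, transposition $g\mapsto g^\top$, sums, positive rational multiples, addition of rational constants to rows or columns, and the composition
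$$(g\circ g')(x,z)=\min_y\,(g(x,y)+g'(y,z)).$$

A table {\em carries} a pair $(a,b)$ to a pair $(c,d)$ if it is nonnegative and vanishes exactly at $(a,c)$ and $(b,d)$. If $g$ carries $P$ to $P'$ and $g'$ carries $P'$ to $P''$, then $g\circ g'$ carries $P$ to $P''$. If
\begin{equation}\label{cross}
g(a,c)+g(b,d)<g(a,d)+g(b,c),
\end{equation}
then $g$ can be {\em normalized} to carry $(a,b)$ to $(c,d)$, without changing which entries are finite. To do so, shift rows $a$ and $b$ so that $g(a,c)=g(b,d)=0$. Then add a suitable $t$ to row $a$ and $-t$ to column $c$, making $g(a,d)$ and $g(b,c)$ positive. Finally add a large constant to every other row and column.

\begin{lemma}\label{walks}
(a) Suppose walks of positive length from $a$ to $c$ and from $b$ to $d$ avoid each other. Then the oriented path congruent to them, with any lists admitting both walks, can be given costs so that its table carries $(a,b)$ to $(c,d)$.

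(b) If the table of a gadget carries $(a,b)$ to $(c,d)$, then the gadget has a path between its terminals whose images under two solutions are walks from $a$ to $c$ and from $b$ to $d$ that avoid each other.
\end{lemma}

\pf For (a), normalize the table of each arc and compose. For (b), let $x,y$ be the terminals and let $f,f'$ be solutions of cost $0$ taking them to $a,c$ and to $b,d$. Let $U$ consist of $x$ and all vertices reachable from $x$ by a path whose images under $f$ and $f'$ avoid each other. The two images of an arc with exactly one end in $U$ do not form a step. So exchanging $f$ and $f'$ on $U$ gives two solutions of total cost $0$. If $y\notin U$, they take the terminals to $b,c$ and to $a,d$, which is impossible. \qed

Vertices $a,b\in S$ are {\em separated in $S$} if some finite table on some $S\times T$ carries $(a,b)$ to a pair. Equivalently, by (\ref{cross}), rows $a$ and $b$ of some finite table with row set $S$ do not differ by a constant. Thus not being separated in $S$ is an equivalence relation, denoted by $\approx_S$. Separation is inherited by subsets. A set $S$ is {\em soft} if $|S|\ge2$ and every two of its vertices are separated in it. Composing tables gives the following.

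\begin{lemma}\label{transport}
Let a table $g$ on $S\times T$ carry $(a,b)$ to $(c,d)$ and have a finite entry in every row.

(a) If $c,d$ are separated in $T$, then $a,b$ are separated in $S$.

(b) The $n$th power of $g\circ g^\top$ under composition carries $(a,b)$ to itself. It is finite at $(s,s')$ whenever rows $s,s'$ lie in one component of the bipartite graph of finite entries of $g$. In particular, if this graph is connected, then $a,b$ are separated in $S$. \qed
\end{lemma}

We identify the first and second vertices of a pair $P$ with $0$ and $1$. A {\em $P$-probe} on $S$ is a function $h:S\to\mathbb Q$ such that $(x,z)\mapsto h(x)z$ is a table on $S\times P$.

\begin{lemma}\label{soft}
(a) A soft set $S$ has a linear order in which all increasing pairs are equivalent. If $P$ is equivalent to a pair from $S$, then $S$ has an injective $P$-probe.

(b) A set is free if and only if it is soft and contains an invertible pair. In this case all its pairs are equivalent, and if $P$ is equivalent to them, the negative of a $P$-probe is a $P$-probe.
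\end{lemma}

\pf If $g$ is a finite table on $S\times P$, then $g(\cdot,1)-g(\cdot,0)$ is a $P$-probe. In particular, if $h$ is a probe for the reverse of $P$, then $-h$ is a $P$-probe. If $P'\sim P$, every $P'$-probe is a $P$-probe: compose its table with a large multiple of a table on $P'\times P$ carrying $P'$ to $P$.

(a) Fix a pair $P_0$ with a nonconstant $P_0$-probe $h_0$ on $S$. Given distinct $a,b\in S$, take a pair $P'$ and a $P'$-probe $h'$ with $h'(a)\ne h'(b)$. For any two nonconstant functions on a set, there are two points on which both functions take different values. Applying this to $h_0,h'$ and using (\ref{cross}) and Lemma \ref{walks}, we see that $P'$ is equivalent to $P_0$ or its reverse. Hence $h'$ or $-h'$ is a $P_0$-probe.

A suitable positive combination of these probes, over all $a,b$, is an injective $P_0$-probe $h$. If $h(a)>h(b)$, then (\ref{cross}) gives $(a,b)\sim P_0$. This defines the order, and the second assertion follows from the first paragraph.

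(b) Let $S$ be free and let $a,b\in S$ be distinct. Lemma \ref{walks}(a) gives a table $g$ on $S\times\{a,b\}$ that carries $(a,b)$ to $(b,a)$ and is finite in column $b$. Then $g\circ g^\top$ is finite and separates $a$ and $b$.

Conversely, let $S$ be soft with an invertible pair. By (a) all its pairs are equivalent, and the claim on negatives follows from the first paragraph. Given $a,b$, take $P=(b,a)$ and a $P$-probe $h$ with $h(a)>h(b)$. Normalizing gives a finite table that carries $(a,b)$ to $(b,a)$. Lemma \ref{walks}(b) supplies a path and two walks that avoid each other. For each $s\in S$, a solution with terminal values $s,b$ maps this path to a congruent walk from $s$ to $b$. \qed

If $H$ has a free set, then $\beta(H)\ge2$. Indeed, a pair from the set lies in a step, say from $(a,b)$ to $(c,d)$. By Lemmas \ref{transport} and \ref{soft}, the sets $\{a,b\}$ and $\{c,d\}$ are free and alike. In the frame $(\{\{a,b\}\},\{\{c,d\}\},\emptyset)$, the choices $Y=\{a\}$ and $Y=\{b\}$ give different states.

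\section{Polynomial cases and the upper bound}\label{algsec}

We first reduce an arbitrary instance to instances whose lists are free and alike. The reduction only deletes vertices and shrinks lists, so an expression for $G$ remains usable throughout. Solving parts of an instance separately in order to shrink its lists is an idea familiar from list problems \cite{B,OPR}.

An instance is {\em arc-consistent} if, for each arc $uv$ of $G$, every vertex of $L(u)$ has an out-neighbour in $L(v)$ and every vertex of $L(v)$ has an in-neighbour in $L(u)$. We achieve this by deleting unsupported values, stopping if a list becomes empty. Vertices with one-element lists can then be assigned and deleted. The resulting instance is {\em reduced}.

A {\em congruence} of an arc-consistent instance is a family of equivalence relations $\theta_u$ on the lists $L(u)$ with the following property. For each arc $uv$ and each step from a pair $(a,b)$ in $L(u)$ to a pair $(c,d)$ in $L(v)$, we have $a\,\theta_u\,b$ if and only if $c\,\theta_v\,d$. By Lemma \ref{transport}(a), the relations $\approx_{L(u)}$ form a congruence.

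A congruence is {\em trivial} if all its relations are equality or all are full. A reduced instance is {\em prime} if it has only trivial congruences. The least congruence identifying two given values of one list is found by repeatedly closing under steps and transitivity. So in polynomial time we can find a nontrivial congruence or verify that the instance is prime.

\begin{lemma}\label{tie}
Let $\theta$ be a congruence, $uv$ an arc and $M$ a class of $\theta_u$. Suppose two vertices of $M$ have different out-neighbourhoods in $L(v)$. Then $\theta_v$ has a class $M'$ with $|M'|\ge2$ such that an arc from $L(u)$ to $L(v)$ has its tail in $M$ if and only if it has its head in $M'$. The same holds with all directions reversed.
\end{lemma}

\pf There are $a,b\in M$ and $c,d\in L(v)$ such that $ac,bd$ are arcs and $ad$ is not. Thus $c,d$ lie in one class $M'$. Let $ez$ be an arc from $L(u)$ to $L(v)$.

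Suppose $e\notin M$ and $z\in M'$. Then $ez,bd$ do not form a step, so $ed$ is an arc. Now $ed,ac$ do not form a step, so $ad$ is an arc, a contradiction. Suppose $e\in M$ and $z\notin M'$. Then $ez,ac$ do not form a step, so $az$ is an arc. Now $az,bd$ do not form a step, and again $ad$ is an arc. \qed

In this situation we call $(u,M)$ and $(v,M')$ {\em tied}.

\begin{lemma}\label{reduce}
An instance on $G$ can be solved in polynomial time together with $O(|V(G)|)$ calls to a solver for prime instances on induced subdigraphs of $G$.
\end{lemma}

\pf Reduce the instance, and suppose that it has a nontrivial congruence. Choose a class with at least two elements, and take its component in the graph of ties. Every solution uses a value from each class in this component or from none of them. If two of the classes belong to the same vertex of $G$, no solution uses any of them. In that case we delete them all from their lists and recurse.

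Otherwise write the component as $\{(u,M_u):u\in U\}$. Recursively solve the instance on $G[U]$ with lists $M_u$ and the given costs. If it has no solution, delete $M_u$ from $L(u)$ for every $u\in U$. If it has an optimal solution $g$, delete $M_u\setminus\{g(u)\}$ instead. Then recurse on the remaining instance.

To see that the optimum is unchanged, let $f$ be a solution using the classes $M_u$. Its restriction to $U$ solves the smaller instance. Along an arc between $u\in U$ and $v\notin U$, all vertices of $M_u$ have the same neighbours in $L(v)$, by Lemma \ref{tie}. Replacing $f$ by $g$ on $U$ therefore gives a solution of no greater cost.

Let $\Phi=\sum_v(|L(v)|-1)$ and $m=\sum_{u\in U}(|M_u|-1)$. Since the congruence is not full, $0<m<\Phi$. In the two recursive calls the corresponding sums are at most $m$ and $\Phi-m$. When there is only one call, the sum decreases. Hence there are $O(\Phi)$ calls in all. \qed

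An arc $uv$ of $G$ is {\em active} if $L(u)\to L(v)$ fails. In an arc-consistent instance this means that there is a step from $L(u)$ to $L(v)$.

\begin{lemma}\label{prime}
In a nonempty prime instance the active arcs connect all vertices, and one of the following holds.
\begin{description}
\item{(a)} For each active arc $uv$, the arcs from $L(u)$ to $L(v)$ form a perfect matching.
\item{(b)} For some pair $P$, the rule ``$a<b$ if $(a,b)\sim P$'' linearly orders each list. For each arc $uv$, the arcs from $L(u)$ to $L(v)$ are closed under coordinatewise minimum and maximum.
\item{(c)} All lists are free and alike.
\end{description}
\end{lemma}

\pf Taking the full relations on one component of the active arcs, and equality elsewhere, gives a congruence. So there is just one component. We may assume that $G$ has at least two vertices.

Let $W$ be a walk of positive length from $u$ to $v$ along active arcs. Let $R_W$ be the bipartite graph between $L(u)$ and $L(v)$ that joins the ends of each walk in $H$ which is congruent to $W$ and respects the lists along $W$. It has no isolated vertices. Its components induce a partition $\kappa_W$ of $L(u)$.

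{\bf Case 1.} No $R_W$ is connected. If $W_1,W_2$ start at $u$, then the partition for $W_1W_1^{-1}W_2W_2^{-1}$ is at least as coarse as both $\kappa_{W_1}$ and $\kappa_{W_2}$. So among the partitions for walks starting at $u$ there is a coarsest one, $\pi_u$. It has at least two classes.

Suppose an active arc joins $u$ and $v$, and let $\pi_u=\kappa_W$. Let $W'$ traverse this arc from $v$ to $u$ and then follow $W$. All neighbours in $L(v)$ of one class of $\kappa_W$ lie in one class of $\kappa_{W'}$, and hence of $\pi_v$. By symmetry, $\pi$ is a congruence. It is not full, so it is equality. Applied to single arcs from both ends, this gives (a).

{\bf Case 2.} Some $R_W$ is connected. Take $W$ shortest. We claim that two vertices are separated in some list. If $W$ is one arc, this follows from Lemma \ref{transport}(b).

Otherwise write $W=W_1^{-1}W_2$, where $W_1,W_2$ are shorter walks starting at a vertex $v$. Each of $\kappa_{W_1},\kappa_{W_2}$ has at least two classes, so some $a,b\in L(v)$ lie in different classes of both. The path congruent to $W_i$, with the lists along $W_i$, has a table $g_i$ whose finite entries are the edges of $R_{W_i}$. By (\ref{cross}), we can normalize $g_i$ to carry $(a,b)$ to some pair. As $R_W$ is connected, no nonempty proper subset of $L(v)$ is a union of classes of both partitions. Therefore the $n$th power of $g_1\circ g_1^\top\circ g_2\circ g_2^\top$ is finite. It carries $(a,b)$ to itself, which proves the claim.

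The congruence $(\approx_{L(u)})$ is thus not full. So it is equality, and all lists are soft. Fix a pair $P$ from some list. By Lemma \ref{soft}(a) and the connectivity of the active arcs, each pair from each list is equivalent to $P$ or its reverse. If $P$ is invertible, Lemma \ref{soft}(b) gives (c). Otherwise the rule in (b) defines linear orders, and steps respect them. Two arcs $ad,bc$ with $a<b$ and $c<d$ then do not form a step, so $ac,bd$ are arcs. This is (b). \qed

Conditions (a) and (b) can be tested directly. Under (a), the value of one vertex determines all the others, so we try each value. Under (b) we use the minimum cut method for Min-Max orderings \cite{GRY}, as follows. For an arc $uv$, let $\mu(a)$ be the least out-neighbour of $a$ in $L(v)$ and $\nu(c)$ the least in-neighbour of $c$ in $L(u)$. Closure under minimum makes $\mu$ and $\nu$ monotone. Closure under maximum shows that $ac$ is an arc exactly when $c\ge\mu(a)$ and $a\ge\nu(c)$. So the solutions are described by implications between statements of the form $f(u)\ge a$. The cost is an affine function of their truth values, and a minimum cut gives the optimum.

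If $\beta(H)=1$, then (c) cannot occur, and MinHOM($H$) is polynomial-time solvable. The next lemma completes the proof of Theorem \ref{main}(a). It adapts the dynamic programming of \cite{GHKOS,L}, giving each label its own frame.

\begin{lemma}
An instance whose lists are free and alike can be solved in time $O^*(\beta(H)^k)$, given a multi-$k$-expression.
\end{lemma}

\pf At a node $\tau$ of the expression, let $G_\tau$ be the digraph built so far, $C_i$ the set of its vertices with label $i$, and $S_i$ the union of their lists. Labels with $C_i=\emptyset$, and joins involving them, are ignored. Primes refer to a child of $\tau$.

We define sets $A_i,B_i\subseteq V(G)$ from the root downwards. They are empty at the root, and a child inherits them with two exceptions. If $\tau$ joins $i$ to $j$, then $B_i'=B_i\cup C_j$ and $A_j'=A_j\cup C_i$. If $\tau$ replaces $i$ by $J$, then $A_i'=\bigcup_{j\in J}A_j$ and $B_i'=\bigcup_{j\in J}B_j$. The lists occurring on $A_i$, $C_i$ and $B_i$ form the frame of label $i$ at $\tau$.

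For each choice $X=(X_i)$ of one state per label, let $T_\tau(X)$ be the least cost of a solution $f$ on $G_\tau$ with $f(C_i)\subseteq X_i$ for all $i$. There are at most $\beta(H)^k$ choices. At the root the only choice is $X_i=S_i$, and it gives the optimum. The values at a leaf are immediate.

At a union, $T_\tau(X)$ is the sum of the values of the two children at $X_i'=X_i\cap S_i'$. These sets are states.

If $\tau$ replaces $i$ by $J$, put $X_i'=S_i'\cap\bigcap_{j\in J}X_j$, and $X_l'=S_l'\cap X_l$ for $l\ne i$. If $X_i'$ misses the list of a vertex of $C_i'$, then $T_\tau(X)=\infty$. Otherwise all these sets are states, since a union of transversals is a transversal of the union of the families. Then $T_\tau(X)=T_{\tau'}(X')$.

If $\tau$ joins $i$ to $j$, we take the minimum of $T_{\tau'}(X')$ over all states $X_i'\subseteq X_i$, $X_j'\subseteq X_j$ with $X_i'\to X_j'$, keeping the other states fixed. This minimum is clearly at least $T_\tau(X)$. Conversely, let $f$ attain $T_\tau(X)$. Choose a maximal pair of sets with
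$$f(C_i)\subseteq X_i'\subseteq X_i,\qquad f(C_j)\subseteq X_j'\subseteq X_j,\qquad X_i'\to X_j'.$$
They are transversals of the lists on $C_i$ and on $C_j$. By maximality, $X_i'=X_i\cap (X_j')^-$ and $X_j'=X_j\cap(X_i')^+$. Hence they are states at $\tau'$, and equality holds.

As $H$ is fixed, each value takes polynomial time. An optimal solution is recovered by tracing back. \qed

\section{NP-hardness and the lower bound}\label{hardsec}

SETH states that for every $\delta>0$ there is an $r$ such that $r$-SAT on $N$ variables cannot be solved in time $O^*((2-\delta)^N)$. We use it through the following result of Lokshtanov, Marx and Saurabh.

\begin{theorem}\label{lms}{\rm\cite{LMS}}
Assume SETH and let $\varepsilon>0$. On graphs given with a path decomposition of width $p$, Max Cut cannot be solved in time $O^*((2-\varepsilon)^p)$, and for fixed $s\ge3$, $s$-Colouring cannot be solved in time $O^*((s-\varepsilon)^p)$.
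\end{theorem}

\begin{lemma}\label{universal}
If $S_1,\ldots,S_r$ are free and alike, then every function $F:S_1\times\cdots\times S_r\to\mathbb Q$ is realized by a gadget.
\end{lemma}

\pf Let $P$ be a pair from $S_1$. By Lemma \ref{soft}, each $S_i$ has an injective $P$-probe $h_i$, and $-h_1$ is a $P$-probe too. Restricting the tables of $\pm h_1$ to $P\times P$ shows that every rational multiple of $zw$ is a table. So we can realize every quadratic polynomial in {\em bits}, that is, vertices with list $P$.

Let $x_i$ be the $i$th terminal. Between each two consecutive values of $h_i$ choose a rational $t$, introduce a bit $w$, and add the table
$$K\big((h_i(x_i)-t)w-\min\{0,h_i(x_i)-t\}\big).$$
It is zero if $w$ indicates whether $h_i(x_i)<t$, and is positive otherwise. Taking $K$ large compared with all the remaining costs forces these values. Every indicator $[x_i=a]$ is now an affine function of bits. For each tuple $a=(a_1,\ldots,a_r)$, the standard identity
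$$-[x=a]=\min_{z\in\{0,1\}}z\Big(r-1-\sum_i[x_i=a_i]\Big)$$
realizes $-[x=a]$ with one more bit. Up to a constant, $F$ is a nonnegative combination of these functions. \qed

\noindent{\bf Proof of the hardness parts of Theorem \ref{main}: }
Let $s=\beta(H)\ge2$. Fix a frame $(\cA,\cS,\cB)$ with states $X_1,\ldots,X_s$, where $X_r$ arises from transversals $Y_r,Z_r$. As in \cite{GHKOS,L}, one label will transmit a whole set of colours. Here the costs make the transmission exact.

A {\em sender} is a set $C$ containing $n$ vertices with list $S$ for each $S\in\cS$. A {\em receiver} consists of two sets $A,B$ formed in the same way from $\cA,\cB$. Since $X_r,Y_r,Z_r$ are transversals, there is an assignment of list values under which $C,A,B$ have images exactly $X_r,Y_r,Z_r$. Fix one for each $r$ and call it {\em code $r$}. To {\em connect} a sender to a receiver, add all arcs from $A$ to $C$ and from $C$ to $B$. Code $r$ on the sender and code $r'$ on the receiver then respect these arcs if and only if $X_r\subseteq X_{r'}$.

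Let $Q$ be a graph with $m$ edges and a path decomposition of width $p$. We shall compute the least number of monochromatic edges in an $s$-colouring of $Q$. Order the edges by the first bag containing both ends. After any initial segment of this order, at most $p+1$ vertices have incident edges both inside and outside the segment.

For each edge $e=uv$ build a {\em cell}, with a sender and a receiver for $u$ and a sender and a receiver for $v$. Connect the sender for $u$ to the receiver for $u$ in the cell of the next edge at $u$, if there is one, and do the same for $v$. Let $\delta_u\in\{-1,0,1\}$ be the number of connected receivers for $u$ in this cell minus the number of connected senders for $u$ in it. Define $\delta_v$ likewise.

Put $K=m+1$ and $M=2Knm+K$. By Lemma \ref{universal}, we can complete the cell to a gadget whose terminals are the vertices of its senders and receivers, and which realizes the following function. If the sender and receiver for $u$ both have code $r$, and those for $v$ both have code $r'$, the value is
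$$[r=r']+K(\delta_u|X_r|+\delta_v|X_{r'}|).$$
On all other assignments the value is $M$. This function is $F_0+KF_1+MF_2$, where the $F_i$ come from a finite set depending only on $H$. So the cells have bounded size, and their costs become polynomially bounded integers after multiplication by a fixed integer.

An $s$-colouring of $Q$ gives a solution whose cost is its number of monochromatic edges, which is at most $m$. Now take an optimal solution. If some cell had value $M$, the total would be at least $M-2Knm>m$. So all cells use codes as described. The terms involving $K$ can be regrouped by connections. A connection from code $r$ to code $r'$ contributes $K(|X_{r'}|-|X_r|)$. Since $X_r\subseteq X_{r'}$, this is $0$ if $r=r'$ and at least $K>m$ otherwise. Hence each vertex of $Q$ has the same code in all its cells. The optimum is therefore the least number of monochromatic edges.

To obtain a linear expression, create the cells in order, one vertex at a time. Give each vertex of the current cell a private label, and give each earlier sender that still awaits its connection one label. Joins create the arcs inside the cell and the connections to its receivers. Then move the finished vertices to one inactive label, and merge each new waiting sender into a single label. This uses $p+O(1)$ labels.

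It remains to restrict the costs. Scale and shift them to nonnegative integers, and replace the lists by a cost $D$ exceeding the sum of all other costs. The number $D$ is polynomially bounded. Replace each vertex $u$ by independent copies $u_1,\ldots,u_D$, and each arc $uv$ by all arcs $u_jv_l$. Put $c_a(u_j)=1$ if $c_a(u)\ge j$, and $c_a(u_j)=0$ otherwise.

Giving all copies the value of $u$ preserves the cost. Conversely, give $u$ the value of least original cost among the values of its copies. This yields a homomorphism and does not increase the cost. So the optimum is preserved. The copies can be created consecutively with the label of $u$, so the expression stays linear and needs no further labels.

This polynomial reduction solves Max Cut if $s=2$ and $s$-Colouring if $s\ge3$. With the one-bag decomposition it proves NP-hardness, and with Theorem \ref{lms} it proves (b). \qed

\section{Quasi-transitive and locally semicomplete targets}\label{classsec}

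In this section $H$ is connected and loopless. We need two structure theorems.

\begin{theorem}\label{bjh}{\rm\cite{BJH}}
A strong quasi-transitive digraph with at least two vertices is obtained from a strong semicomplete digraph with at least two vertices by substituting quasi-transitive digraphs for its vertices. A non-strong one is obtained from a transitive oriented graph by substituting strong quasi-transitive digraphs for its vertices.
\end{theorem}

\begin{theorem}\label{bj}{\rm\cite{BJ}}
The strong components of a connected non-strong locally semicomplete digraph are semicomplete. They can be ordered as $H_1,\ldots,H_p$ so that $H_i\to H_{i+1}$ for all $i<p$ and no arc goes from a later component to an earlier one.
\end{theorem}

We first dispose of the cases where $\beta(H)=1$ is asserted. The acyclic ones have Min-Max orderings \cite[proofs of Theorems 3.2 and 3.3]{GGKKR}. Steps respect such an ordering, so no pair is invertible. In an extension of a directed cycle, congruent walks with a common end start in the same substituted set, and two vertices of that set lie in no step as a pair. In neither case is there a free set.

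Consecutive arcs $ab,bc$ always form a step from $(a,b)$ to $(b,c)$, because $bb$ is not an arc. So all arcs of a directed cycle are equivalent as pairs. In any linear order, some of them increase and some decrease. By Lemma \ref{soft},
\begin{equation}\label{cycle}
\mbox{a soft set containing a directed cycle is free.}
\end{equation}
Two vertices are {\em twins} if they have the same in-neighbours and the same out-neighbours.

\begin{lemma}\label{strong}
Let $H$ be strong, with $n\ge2$, and not an extension of a directed cycle. If $H$ is locally semicomplete or quasi-transitive, then $\beta(H)=\max\{b_1(H),b_2(H)\}\ge2$.
\end{lemma}

\pf We first find two directed closed walks whose lengths differ by one. If $H$ is locally semicomplete, some vertex has two out-neighbours. They are adjacent, which gives such walks. If $H$ is quasi-transitive, let it arise from a strong semicomplete digraph $D$ by substituting digraphs $Q_i$. An arc inside some $Q_i$ gives such walks. If there is none, then $D$ is not a cycle, and the previous argument applies to $D$.

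Hence, for some $r$, there is a directed walk of length $r$ from every vertex to every vertex. By Lemma \ref{walks}(a), two vertices are separated in $V(H)$ whenever they start $r$ consecutive steps. This holds for adjacent vertices, by following a directed walk.

If $H$ is locally semicomplete, any two vertices have different out-neighbourhoods, since vertices with a common out-neighbour are adjacent. So every pair starts $r$ consecutive steps.

If $H$ is quasi-transitive, let $a,b$ be nonadjacent and not twins. They lie in one $Q_i$, and up to symmetry some $c\in Q_i$ is an out-neighbour of $a$ but not of $b$. Choose $d\notin Q_i$ with $Q_i\to\{d\}$. There is a step from $(a,b)$ to the adjacent pair $(c,d)$, and Lemma \ref{transport}(a) applies.

In both cases a set $S$ of representatives of the twin classes is soft. It contains a directed cycle, so it is free. Each set $Y^+$ or $Y^+\cap Z^-$ is a union of twin classes and can be obtained with $Y,Z\subseteq S$. Thus the frames $(\{S\},\{S\},\emptyset)$ and $(\{S\},\{S\},\{S\})$ have $b_1(H)$ and $b_2(H)$ states, and (\ref{upper}) finishes the proof. \qed

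\noindent{\bf Proof of Theorem \ref{qt}: }
The quasi-transitive extensions of directed cycles are $\overrightarrow{C_2}$ and the extensions of $\overrightarrow{C_3}$. By Lemma \ref{strong}, we may therefore assume that $H$ is not strong. By Theorem \ref{bjh}, every vertex $v$ that is neither a source nor a sink is loose. Then $v'$ and $v''$ lie in one component of $B(H)$. As $H$ is connected, all edges of $B(H)$ lie in one component.

Let $S_{\rm out}$ contain one vertex for each nonempty out-neighbourhood, and $S_{\rm in}$ one for each nonempty in-neighbourhood. Let $S_0$ contain one vertex from each twin class that consists of neither sources nor sinks. By Lemma \ref{transport}(b), two vertices with different nonempty out-neighbourhoods are separated in the set of all non-sinks, and similarly for in-neighbourhoods. So each of our three sets is soft or has at most one element. Every pair lying in a step is equivalent to a pair from $S_{\rm out}$. By Lemma \ref{soft}(a), all such pairs are equivalent up to reversal.

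Suppose there is an invertible pair. Then $S_{\rm out}$ and $S_{\rm in}$ are free and alike, and the frame $(\{S_{\rm out}\},\{S_{\rm in}\},\emptyset)$ has $b_1(H)$ states. If $|S_0|\le1$, then $b_2(H)\le1$. Otherwise $(\{S_{\rm out}\},\{S_0\},\{S_{\rm in}\})$ is a frame with $b_2(H)$ states. With (\ref{upper}), this gives the formula.

Suppose there is no invertible pair. Lemma \ref{soft}(a) gives linear orders of the nonempty out-neighbourhoods and of the nonempty in-neighbourhoods such that equivalent pairs are ordered in the same direction. Breaking ties arbitrarily gives a Min-Max ordering of $B(H)$, so $B(H)$ is a proper interval bigraph. There is no directed cycle, since the out-neighbourhoods would be strictly monotone around it. There is no induced $O_i$, since it would give
$$(3,4)\sim(1,2)\sim(3,6)\sim(1,3)\sim(5,6)\sim(4,3).$$
So $H$ is one of the listed cases with $\beta(H)=1$. \qed

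We turn to Theorem \ref{lsd}. A locally semicomplete extension of a directed cycle is a directed cycle, so Lemma \ref{strong} settles the strong case. From now on $H$ is locally semicomplete, is not strong, and has a directed cycle. Semicomplete digraphs have Hamiltonian paths, so by Theorem \ref{bj} we can number the vertices $1,\ldots,n$ along a Hamiltonian path. Passing to the converse of $H$ reverses the numbering, exchanges $\lambda$ and $\rho$, and preserves $\beta,b_1,b_2$. We use this symmetry freely.

Every vertex of a nontrivial strong component is loose, by Theorem \ref{bj}. In particular, $\lambda$ and $\rho$ do not depend on the choice of the path. Moreover,
\begin{equation}\label{jump}
\mbox{if $i$ is not loose, there is no arc $uw$ with $u<i<w$.}
\end{equation}
Indeed, take such an arc with $w-u$ least. If $u<i-1$, the out-neighbours $u+1$ and $w$ of $u$ are adjacent. They lie in different strong components, so we get a shorter such arc. Thus $u=i-1$, and similarly $w=i+1$, making $i$ loose.

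Let $k_1<k_2$ be the first two loose vertices. When $H$ has a source and a sink, $\lambda=k_1-1$ if $k_1\ge3$, and $\lambda=k_2-2$ if $k_1=2$. It follows that the nontrivial strong components then lie in the interval $[\sigma+1,n-\sigma]$.

Write $u\leadsto v$ if $u'$ and $v''$ lie in one component of $B(H)$. Thus $i\leadsto i+1$ for $i<n$, and $i\leadsto i$ for loose $i$. As noted above, distinct vertices never have the same nonempty out-neighbourhood or the same nonempty in-neighbourhood.

\begin{lemma}\label{move}
Suppose every vertex of $S$ has a $\leadsto$-successor in $T$. Let $a,b\in S$ be distinct, let $a\leadsto c$ and $b\leadsto d$, and let $c,d$ be separated in $T$. Then $a,b$ are separated in $S$. The same holds with $\leadsto$ reversed.
\end{lemma}

\pf Take the components of $B(H)$ that meet the white copy of $S$, and let $S^*,T^*$ be their white and black sides. We may assume $T\subseteq T^*$, and $T$ meets each of these components. A single arc with lists $S^*,T^*$ is an arc-consistent instance, and it has a step ending at $(c,d)$. Lemma \ref{transport}(b) gives a table on $T^*\times T$ that carries $(c,d)$ to itself and has a finite entry in every row. So $c,d$ are separated in $T^*$.

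Suppose $a\approx_{S^*}b$. By Lemma \ref{tie}, their class and some class of $\approx_{T^*}$ together form a union of components of $B(H)$. The latter class contains $c$ and $d$, a contradiction. \qed

\begin{lemma}\label{intervals}
If $H$ has no source or has no sink, then $V(H)$ is free. Otherwise the intervals $J_d=[1+d,\,n-\sigma+d]$, $0\le d\le\sigma$, are free and alike.
\end{lemma}

\pf To show that $a<b$ are separated in $S$, put a token on every vertex of $S$ and two extra {\em marked} tokens on $a$ and $b$. In a {\em forward move}, every token advances by one, except that a token on a loose vertex may stay. {\em Backward moves} are defined similarly. The marked tokens must remain on different vertices. Call a position {\em won} if their vertices are separated in the set of occupied vertices. By Lemma \ref{move}, a position is won if some move leads to a won position.

A position occupying only $k$ and $k+1$, with $k$ loose, is won. This follows from Lemma \ref{transport}(b), as $k''$ and $(k+1)''$ lie in one component of $B(H)$. Consequently,
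\begin{equation}\label{win}
\mbox{a position with $S\subseteq[k_1,n]$ and $b\ge k_2$ is won.}
\end{equation}
To see this, move backward, holding the second marked token when it reaches $k_2$ and all others when they reach $k_1$. Then bring the second marked token back to $k_1+1$. We now find soft intervals in three situations.

(i) If $k_1\le2$, then $[k_2-1,n]$ is soft by (\ref{win}). If $H$ has no source, this interval is $V(H)$. With (\ref{cycle}) and symmetry, this proves the first assertion. Assume from now on that $H$ has a source and a sink.

(ii) If $k=k_1\ge3$, then $[k,n]$ is soft. Let each unmarked token move whenever it is not on $k$, and stay on $k$ once it gets there. Move backward, holding the first marked token at $k$, until the marked tokens are on $(k,k+1)$. Then repeat two backward moves, two forward moves and one backward move, with the marked tokens following
$$(k,k+1),\ (k-1,k),\ (k-2,k),\ (k-1,k+1),\ (k,k+2),\ (k,k+1).$$
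These vertices exist, as $3\le k<k_2<n$. Each round brings every unmarked token not yet on $k$ closer to $k$. Eventually only $k$ and $k+1$ are occupied.

(iii) If $2$ and $n-1$ are loose, then $[2,n]$ is soft. By (\ref{win}) we may assume $2\le a<b<k_2$. Then $3$ is not loose, and every nontrivial strong component comes after $b$. Move all tokens backward once. They now lie in $[1,n-1]$, and two loose vertices come after the marked tokens. The mirror image of (\ref{win}) applies.

By (i)--(iii) and symmetry, $J_\sigma$ or $J_0$ is soft. For $d<\sigma$, each vertex of $J_d$ has an out-neighbour in $J_{d+1}$. If two vertices $a,b\in J_d$ have a common out-neighbour, they are adjacent, say by the arc $ab$. Either $a<b$ or $b$ lies in a nontrivial strong component, so $b\in J_{d+1}$. Thus the vertices of $J_d$ have distinct nonempty out-neighbourhoods in $J_{d+1}$. By Lemma \ref{transport}(a), $J_d$ is soft if $J_{d+1}$ is, and the converse holds by symmetry. So all $J_d$ are soft. They share a directed cycle, and hence are free and alike. \qed

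\noindent{\bf Proof of Theorem \ref{lsd}: }
If $V(H)$ is free, we conclude as in Lemma \ref{strong}. So let $H$ have a source and a sink. If $\sigma=1$, the frames $(\{J_0\},\{J_1\},\emptyset)$ and $(\{J_0\},\{J_0\},\{J_1\})$ have $b_1(H)$ and $b_2(H)$ states, and we are done by (\ref{upper}). Let $\sigma\ge2$. By symmetry we may assume that $n-1$ is not loose. Then the last $\rho\ge\sigma$ vertices are not loose, and by (\ref{jump}) they form a pendant directed path.

{\bf Lower bound.} Let $Y\ne\emptyset$ and $Y^+\ne\emptyset$. Either $Y\subseteq J_0$ and $Y^+\subseteq J_1$, or $Y^+=\{i\}$ with $n-\sigma+2\le i\le n$. So $(\{J_0\},\{J_1\},\emptyset)$ has at least $b_1(H)-\sigma+1$ states.

Now let $Y$, $Z$ and $X=Y^+\cap Z^-$ be nonempty. Either $X=\{i\}$ with $n-\sigma+2\le i\le n-1$, or $X\subseteq J_1$. In the latter case $Y\subseteq J_0$ and $Z\subseteq J_2$; here we use that $\{2\}$ is a strong component. So $(\{J_0\},\{J_1\},\{J_2\})$ has at least $b_2(H)-\sigma+2$ states.

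{\bf Upper bound.} Let $k$ be the first loose vertex with $k\ge3$, and let
$$E=[1,k-1]\cup[n-\rho+1,n].$$
We claim that every free set $S$ misses at least $\sigma$ vertices of $E$. Let $a<b$ be its two least vertices and $y=n-e$ its greatest. By Definition \ref{free} there are congruent walks $W_a$ from $a$ to $b$, $W_b$ from $b$ to $a$, and $W$ from $y$ to $b$, of which the first two avoid each other. After any initial segment, let $\ell$ be the number of forward arcs minus the number of backward arcs traversed.

Case 1. $k_1\ge3$, so $\lambda=k-1$. It suffices to prove $(a-1)+e\ge\sigma$. Suppose not. We show by induction that $W_a$ and $W$ are at $a+\ell$ and $y+\ell$, where $1-a\le\ell\le e$. In this range
$$a+\ell\le\sigma<k\quad\mbox{and}\quad y+\ell>n-\sigma.$$
The source and the sink prevent $\ell$ from leaving the range. Within it, (\ref{jump}) forces both walks to follow the Hamiltonian path. So they never meet, although both end at $b$.

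Case 2. $k_1=2$, so $\lambda=k-2\ge2$. It suffices to prove $(b-2)+e\ge\sigma$. Suppose not. The digraph on $[1,k-1]$ is a directed path together with the arc $13$, and all other arcs meeting it leave $k-1$. We show by induction that $W_b$ and $W$ are at $b+\ell$ and $y+\ell$, and that $W_a$ is at a smaller vertex than $W_b$. These conditions give $2-b\le\ell\le e$, and in this range
$$b+\ell\le\sigma+1<k\quad\mbox{and}\quad y+\ell>n-\sigma.$$
A forward arc requires $\ell<e$. Then $W_b$ and $W$ advance by one, and $W_a$ cannot overtake $W_b$. Nor can it meet $W_b$, since they avoid each other. A backward arc requires $W_a$ to be at a vertex at least $2$, and hence $W_b$ at a vertex at least $3$. If $W_b$ went from $3$ to $1$, it would meet $W_a$. So $W_b$ retreats by one, as does $W$, and $W_a$ remains below $W_b$. This completes the induction. But $W_a$ ends at $b$ and $W_b$ ends at $a<b$, a contradiction. The claim is proved.

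Now take a frame $(\cA,\cS,\cB)$ with $\cA\ne\emptyset$. Each of its states meets every $S\in\cS$. Each vertex $i\in E$ is a strong component; let $Y_i$ and $Z_i$ be the preceding and following components, when they exist.

Suppose $\cB\ne\emptyset$. For $i\in E\setminus\{1,n\}$ we have $Y_i^+\cap Z_i^-=\{i\}$. By the claim, at least $\sigma-2$ of these sets give no state. So there are at most $b_2(H)-\sigma+2$ states.

Suppose $\cB=\emptyset$. By (\ref{jump}), $Y_i^+=\{i\}$ for each non-loose $i\in E\setminus\{1\}$. If $k_1\ge3$, or if some member of $\cS$ contains $2$, at least $\sigma-1$ of these sets give no state. Otherwise at least $\sigma-2$ of them give no state. In addition, $\{1\}^+=\{2,3\}$ then has the same intersection with $\bigcup\cS$ as $\{2\}^+=\{3\}$, so it gives no new state. In each case there are at most $b_1(H)-\sigma+1$ states. \qed

\end{document}
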